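# A Short Proof of the Hardness of Stochastic Routing with Deadlines

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Campos, Stamoulis and Weyland showed that the decision and optimization variants of the Dependent Probabilistic Traveling Salesman Problem with Deadlines are $NP^{\#P[1]}$-hard, even for Euclidean instances. This paper gives a simpler proof. It uses one type of gadget for both variants and places all customers at integer points of a line, with coordinates encoded in binary. With an additional arithmetic step, the same gadget gives both hardness results for independent customers at rational points of a line.

**Keywords:** stochastic combinatorial optimization, computational complexity, counting problems, stochastic vehicle routing

## 1 Introduction

A stochastic optimization problem typically combines a search over exponentially many solutions with a sum over exponentially many scenarios. The sum alone can be #P-hard. This is known for two-stage stochastic programming [5], for the Probabilistic Traveling Salesman Problem with Deadlines (PTSPD) [2, 13], and for more recent routing models [7]. De Campos, Stamoulis and Weyland [4] determined the joint effect of searching and summing. They placed the decision variants of a broad class of problems in $NP^{\#P[1]}$. They then proved that the decision and optimization variants of the Euclidean PTSPD are hard for this class if the presence of different customers may be correlated. They asked whether a natural problem with independent random variables can be equally hard.

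Their hardness proof, the only one we know of, works in the plane. It needs a variable gadget with two competing paths, a clause gadget, a small parameter $\varepsilon$ to balance the two, and a carefully placed triangle for the optimization variant.

In this paper we prove the same results with a single gadget on a line. The vehicle oscillates between the points $(-4)^j$ and may go one unit further at each turn. A solution expresses its choices by giving up on some customers, so no variable gadget is needed. Two penalty values suffice, all but two deadlines are powers of 4, and the optimization variant needs no further geometry. The only hardness result we use is that of E-MAJSAT [10]. As a supplement, we answer the question of [4] by removing the dependencies. Throughout, numbers are encoded in binary and, as in [4], customers may share a location.

We retain three ideas from [4]: the literals of a clause share one detour, random customers guess the choice made by the solution, and the lateness of a final customer counts satisfying assignments. Time constraints that force a vehicle back and forth along a line appear in NP-hardness proofs for deterministic routing [1, 12]. The supplement uses the classical digit encoding and balancing item for subset sums [9], and represents knapsack items by random detours as in [13]. Subset sums have also been used to prove $NP^{PP}$-hardness for weighted voting games [8].

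Sections 2 and 3 briefly recall the model and the upper bounds of [4]. Section 4 contains the new proof and can be read on its own. Section 5 treats independent customers, and Section 6 discusses the limits of the construction.

## 2 The Scenario-Based Model

An instance has a set $\mathcal X$ of solutions and a set $\mathcal S$ of scenarios. Each is efficiently indexed by an efficiently computable range of integers with polynomially many bits. The objective function is $f(x)=\sum_{s\in\mathcal S}p(s)c(x,s)$. Feasibility is given by polynomially many constraints. A constraint is either a polynomial time predicate or a *stochastic constraint*, which bounds another sum of this form by a given rational number.

The factors in all these sums can be approximated within $2^{-r}$ in time polynomial in $r$ and the input size. As in [4], we assume that each sum is a fraction whose numerator and denominator have at most $q$ bits, where $q$ is polynomial in the input size.

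## 3 Upper Bounds

The following bounds are due to [4]. For completeness we prove them directly, writing out the rounding argument behind weighted counting [3]. We claim no novelty here.

**Theorem 1.** *In the model of Section 2:*

*(i) The costs and the feasibility of a solution can be computed together in $FP^{\#P[1]}$.*

*(ii) Testing whether $f(x)\le t$ for a rational $t$, testing a stochastic constraint, and testing feasibility are in PP.*

*(iii) Deciding whether a feasible solution with costs at most $t$ exists is in $NP^{\#P[1]}$.*

*(iv) Finding an optimal solution, or reporting infeasibility, is in $FP^{NP^{\#P[1]}}$.*

*Proof.* Enlarge $q$ to cover the given thresholds and put $\delta=2^{-2q-2}$. Distinct fractions with $q$-bit denominators differ by more than $4\delta$. Let $F$ be one of the sums. Approximate each summand within $2^{-r}\le\delta/|\mathcal S|$ by an integer multiple of $2^{-r}$. The resulting sum $\tilde F$ is within $\delta$ of $F$. After adding a common exponential constant, the integer multipliers are nonnegative, so their sum $G$ is a #P function. Moreover, $\tilde F$ is a known affine function of $G$.

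Continued fractions recover $F$ from $\tilde F$ in polynomial time. The values $G_i$ for all the sums can be read from the single #P function $\sum_i2^{iL}G_i$, where $L$ bounds their lengths. This proves (i).

The test $F\le t$ is equivalent to $\tilde F\le t+\delta$. This is a threshold test on $G$ and hence in PP. Since PP is closed under polynomial time truth-table reductions [6], (ii) follows.

For (iii), guess a solution and apply (i). For (iv), test whether a feasible solution exists, and find by binary search an upper bound $t$ within $\delta$ of the optimum. Every feasible solution with costs at most $t$ is then optimal. A second binary search, with (iii) restricted to ranges of indices, finds one. □

## 4 Hardness of the Dependent PTSPD

We first define the two problems involved. We then give the reduction for the decision variant and observe that it also covers the optimization variant.

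### 4.1 Problem Definitions

In E-MAJSAT we are given a CNF formula $\varphi(x,y)$ and ask whether, for some $x$, a majority of the assignments $y$ satisfy it. This problem is $NP^{PP}$-complete under polynomial time many-one reductions [10]. It is therefore $NP^{\#P[1]}$-hard, since a #P value can be found by binary search with a PP oracle. We use it in the following form.

**Problem 1 (MIN-COUNT).** The input is a Boolean circuit $C(x,y)$, with $x\in\{0,1\}^k$, $y\in\{0,1\}^\ell$ and $k\ge1$, and an integer $0\le K<2^\ell$. Put
$$\rho(x)=|\{y:C(x,y)=1\}|,\qquad \rho^*=\min_x\rho(x).$$
Decide whether $\rho^*\le K$.

E-MAJSAT is the special case in which $C=\neg\varphi$ and $K$ is the largest number of falsifying assignments that still leaves a majority.

An instance of the *Dependent PTSPD* consists of a set $V$, formed by a depot and the customers, and rational travel times on $V$. Each customer has a rational deadline, penalty and probability of being present. Customers may be *bonded*, so that one is present exactly when the other is present, or exactly when the other is absent. Apart from these bonds, customers are independent.

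A *tour* $\tau$ is an ordering of $V$ that begins with the depot. In each scenario the vehicle starts at time 0, serves the present customers in this order, and returns. A present customer served after its deadline is *late* and incurs its penalty. (Our proofs are unchanged if service exactly at the deadline counts as late.) We write $g(\tau)$ for the expected total penalty. The costs $f(\tau)$ are $g(\tau)$ plus the expected travel time.

**Problem 2 (Decision Variant).** Given an instance and a rational bound $b$, decide whether some tour has $f(\tau)\le b$.

**Problem 3 (Optimization Variant).** Given an instance, compute a tour that minimizes $f$.

All our instances lie on the real line, with Euclidean distances as travel times. In particular, they are Euclidean instances in the plane.

### 4.2 Hardness of the Decision Variant

The tour will have to serve exactly $k$ out of $2k$ special customers on time. Serving fewer is too expensive, and serving more can take too long. This choice encodes $x$. The final customer will be late exactly when all $k$ chosen customers are present and every clause of a formula causes a detour.

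**Building the zigzag:** Fix rational numbers $a_1,\dots,a_n\in[0,1]$. In this section they all equal 1. The depot $z_0$ lies at 0, and the customers are arranged in levels.

- For $1\le j\le n+1$, level $j$ has a *post* $z_j$ at $(-4)^j$, which is always present.
- For $1\le j\le n$, level $j$ may also have *guests*, each present with probability $1/2$. They all lie at $(-1)^j(4^j+a_j)$, just beyond the post.

A vehicle that visits only the posts, in order, reaches $z_j$ at time
$$T_j=2(4+\dots+4^{j-1})+4^j<2\cdot4^j.$$
Every customer of level $j$ has the deadline $4^{j+1}$, except that we may give a post a *slack* $\sigma\in[0,2j]$. Its deadline is then $T_j+\sigma<4^{j+1}$.

Every route has positive length less than $\Lambda=|V|\,4^{n+2}$, so
$$g(\tau)<f(\tau)<g(\tau)+\Lambda. \tag{1}$$

For a set $S$ of guests, let $\tau_S$ be the tour that lists the posts in order, each followed by the members of $S$ on its level, and puts all other guests at the end. In a given scenario, let $D_j(S)$ be the sum of $a_i$ over the levels $i<j$ on which some member of $S$ is present.

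**Lemma 1.** *(i) Under $\tau_S$, the post $z_j$ is reached at time $T_j+2D_j(S)$. The late customers are exactly the present guests outside $S$ and the posts $z_j$ that were given a slack below $2D_j(S)$.*

*(ii) Let $\tau$ be a tour under which $z_1,\dots,z_n$ are never late. Let $S$ consist of the guests that $\tau$ lists before the post of the next level. Then, in every scenario, each customer late under $\tau_S$ is also late under $\tau$.*

*Proof.* In any tour, a customer of level $j$ served after a customer of higher level is late, because the latter lies at distance at least $4^{j+1}$ from the depot.

(i) By this observation, present guests outside $S$ are late. Each level $i$ with a present member of $S$ adds a detour of $2a_i$, which gives the arrival times. Thus $z_j$ and the present members of $S$ on its level are served before time $T_j+2j<4^{j+1}$.

(ii) Present guests outside $S$ are late under $\tau$ by the same observation. It also shows that each post precedes all customers of higher level. Hence the posts are in order, and they cut the route into legs.

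A present member of $S$ on level $i$ is served on the leg from $z_{i-1}$ to $z_i$ or on the leg from $z_i$ to $z_{i+1}$. In both cases it lies beyond $z_i$, outside the interval between the ends of the leg. So the leg covers this interval, and in addition it twice covers the segment of length $a_i$ beyond $z_i$. If a leg has such segments at both ends, they are disjoint. Summing over the legs, $z_j$ is reached no earlier than $T_j+2D_j(S)$. □

**Encoding the circuit:** Given an instance of MIN-COUNT, form a circuit with inputs $u\in\{0,1\}^{2k}$ and $y$ that accepts exactly when $u$ has $k$ ones and $C(u_1,\dots,u_k,y)=1$. Convert it to a CNF formula $\psi$ in the usual way [11]: add a variable for each gate, clauses that fix its value, and a unit clause for the output. The satisfying assignments correspond bijectively to the accepted inputs. Let $\psi$ have $m$ clauses and $N\ge 2k+\ell$ variables.

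For a $k$-element set $U\subseteq\{1,\dots,2k\}$, let $x_U$ be the first $k$ bits of its indicator vector. Every $x\in\{0,1\}^k$ arises in this way. Since $\psi$ forces $u$ to have exactly $k$ ones,
$$\text{exactly }\rho(x_U)\text{ assignments satisfy }\ \psi\wedge\textstyle\bigwedge_{j\in U}u_j. \tag{2}$$

Take a zigzag with $n=2k+m$ and all $a_j=1$. A scenario is a uniformly random assignment to the $N$ variables.

- Level $j\le2k$ has one guest, called a *selector*, which is present when $u_j$ is true.
- Level $2k+i$ has one guest for each literal of the $i$-th clause, which is present when that literal is true.
- The post $z_{2k+1}$ has slack $2k+1$, and the post $z_{n+1}$ has slack $2(k+m)-1$.
- The selectors and $z_{n+1}$ have penalty $H=2^N\Lambda$. All other customers are called *strict* and have penalty $(k+1)2^NH$.

This distribution is obtained by bonding the guests that belong to the same variable. All numbers have polynomially many bits, and the instance is computable in polynomial time.

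**Comparing the costs:** For a $k$-element set $U$, let $S_U$ consist of the selectors indexed by $U$ and all clause guests. We apply Lemma 1(i) to $\tau_{S_U}$. The $k$ omitted selectors are each late with probability $1/2$. The post $z_{2k+1}$ is never late. The post $z_{n+1}$ is late exactly when all $k+m$ possible detours occur, that is, in the scenarios counted by (2). With $R=kH/2$ we obtain
$$g(\tau_{S_U})=R+\Lambda\rho(x_U). \tag{3}$$

Now let $\tau$ be an optimal tour. By (1), (3) and $\rho^*\le2^\ell<2^{N-1}$,
$$f(\tau)<R+\Lambda(\rho^*+1)\le(k+1)H/2.$$
A strict customer that is late in even one scenario contributes at least $(k+1)H$. So strict customers are never late, and Lemma 1(ii) applies. The resulting set $S$ has three properties.

- It contains all clause guests, since they are strict.
- It omits at most $k$ selectors, since each omitted selector contributes $H/2$.
- It contains at most $k$ selectors, since otherwise the strict post $z_{2k+1}$ is late when all $u_j$ are true.

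Hence $S=S_U$ for some $k$-element set $U$, and Lemma 1(ii) gives $g(\tau)\ge g(\tau_{S_U})$. Therefore
$$R+\Lambda\rho(x_U)<f(\tau)<R+\Lambda(\rho^*+1). \tag{4}$$
As $\rho$ takes integer values, $\rho(x_U)=\rho^*$. It follows that $f(\tau)\le R+\Lambda(K+1)$ if and only if $\rho^*\le K$. This proves the main result.

**Theorem 2.** *The decision variant of the Dependent PTSPD is $NP^{\#P[1]}$-hard under polynomial time many-one reductions, even for Euclidean instances whose locations are integer points of a line.*

The problem fits the model of Section 2, since its rational data give all terms of $f$ a common denominator of polynomial length. By Theorem 1 it is therefore $NP^{\#P[1]}$-complete.

### 4.3 Hardness of the Optimization Variant

We have just seen that every optimal tour reveals a minimizer $x_U$ of $\rho$, which can be read from the order of the customers. It remains to make a minimizer reveal the answer.

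Add one bit $x_0$ to $x$ and one bit $y_0$ to $y$. For $x_0=1$, let the new circuit output $C(x,y)$. For $x_0=0$, let it accept exactly when the binary number $y_0y$ is at most $2K$. The new counts are
$$\rho'(1,x)=2\rho(x),\qquad \rho'(0,x)=2K+1.$$
If $\rho^*\le K$, every minimizer of $\rho'$ has $x_0=1$. Otherwise every minimizer has $x_0=0$. Applying the construction of Section 4.2 to the new circuit gives the following result.

**Theorem 3.** *The optimization variant of the Dependent PTSPD is $NP^{\#P[1]}$-hard, even for Euclidean instances whose locations are integer points of a line. The reduction asks for one optimal tour and does not need its costs.*

## 5 Hardness without Dependencies

Theorems 2 and 3 do not rely on this section. Their proofs use bonds only to let a variable occur on several levels. We now avoid this by turning the circuit into a single linear equation.

**Encoding the circuit by weights:** We may assume that $C$ consists of NAND gates. Introduce a 0/1 variable for each input and each gate, and write $\xi_i$ for the variable of the input $x_i$. Consider the following equations, numbered from 1 in the order given, where the $e_{ic}$ and $s_w$ are further 0/1 variables:
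$$
\begin{aligned}
\xi_i+e_{i1}+2e_{i2}+3e_{i3}+4e_{i4}&=2 &&\text{for } i=1,\dots,k,\\
w'+w''+2w+s_w&=3 &&\text{for each gate } w \text{ with inputs } w',w'',\\
w_{\mathrm{out}}&=1 &&\text{for the output.}
\end{aligned}
$$
A gate equation forces $w=\neg(w'\wedge w'')$ and determines $s_w$. Both sides of every equation lie between 0 and 11. Multiplying equation $i$ by $12^i$ and adding therefore gives a single equation with the same solutions. Let $\beta>0$ be its right-hand side. We call its variables *items* and their coefficients *weights*. The items $e_{ic}$, of weight $c\cdot12^i$, are *optional*, and all others are *mandatory*.

For $x\in\{0,1\}^k$, let $S_x$ contain all mandatory items and, for each $i$, the pair $e_{i1},e_{i4}$ if $x_i=1$, or the pair $e_{i2},e_{i3}$ if $x_i=0$. When the variables outside $S_x$ are zero, equation $i\le k$ has exactly one solution, and it has $\xi_i=x_i$. Thus exactly $\rho(x)$ subsets of $S_x$ have weight $\beta$.

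All sets $S_x$ have the same size $s$ and the same weight $A$. Conversely, every set of weight $A$ that contains the mandatory items is some $S_x$. Indeed, comparing digits in base 12 shows that for each $i$ its indices $c$ sum to 5, and the only possibilities are $1+4$ and $2+3$.

Now create one more mandatory item, of weight $|A-2\beta|$, and add it to every $S_x$. The common weight becomes $2B$, where $B=\max(\beta,A-\beta)$. A subset has weight $B$ exactly when its old items weigh $B$ and it omits the new item, or they weigh $A-B$ and it contains the new item. Since $\{B,A-B\}=\{\beta,A-\beta\}$, complementation shows that each case gives $\rho(x)$ subsets. By complementation again, half of the remaining subsets weigh more than $B$. So the weight $W$ of a uniformly random subset of $S_x$ satisfies
$$\Pr(W\ge B)=\tfrac12+\rho(x)\,2^{-s-1}. \tag{5}$$

**Building the instance:** Let $\alpha_1,\dots,\alpha_N$ be the weights of all items and $Q$ their sum. Take a zigzag with $n=N+1$. Item $j$ is the only guest of level $j$, with $a_j=\alpha_j/Q$, and level $N+1$ has no guest. All guests are independent.

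Give $z_{N+1}$ the slack $(4B+1)/Q$ and $z_{N+2}$ the slack $(2B-1)/Q$. Both lie in $[0,3]$, because $2\le 2B\le Q$. Let $W$ be the weight of the present members of a set $S$. Under $\tau_S$, the post $z_{N+1}$ is late exactly when $W>2B$, and $z_{N+2}$ is late exactly when $W\ge B$.

The post $z_{N+2}$ has penalty $H=2^{s+1}\Lambda$. An optional item $j$ has penalty $4H\alpha_j$. All other customers are strict and have penalty $2^{N+1}HQ$. The construction again takes polynomial time.

**Comparing the costs:** By Lemma 1(i) and (5),
$$g(\tau_{S_x})=2H(Q-2B)+H\Pr(W\ge B)=R+\Lambda\rho(x),$$
where now $R=2H(Q-2B)+H/2$. By (1) and $\Lambda\le H$, an optimal tour $\tau$ satisfies
$$f(\tau)<2H(Q-2B+1)\le2HQ.$$
Hence strict customers are never late, and the set $S$ from Lemma 1(ii) contains all mandatory items. Its weight is at least $2B$, since otherwise the omitted items contribute at least $2H(Q-2B+1)$. Its weight is at most $2B$, since otherwise $z_{N+1}$ is late when all guests are present.

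Thus $S=S_x$ for some $x$, and as in (4),
$$R+\Lambda\rho(x)<f(\tau)<R+\Lambda(\rho^*+1).$$
The bound $R+\Lambda(K+1)$ therefore decides MIN-COUNT. Moreover, every optimal tour reveals a minimizer $x$, so Section 4.3 applies unchanged.

**Theorem 4.** *The decision and optimization variants of the PTSPD are $NP^{\#P[1]}$-hard, in the sense of Theorems 2 and 3, even if all customers are independent, are present with probability $1/2$ or $1$, and lie at rational points of a line.*

## 6 Discussion and Conclusions

Exponentially growing distances fix the order of the posts, and the only decision that matters is which guests to serve on time. This suffices to recover both hardness theorems of [4] on a line, and to extend them to independent customers.

Our distances have polynomially many bits but are not polynomially bounded. For Theorem 4 this is unavoidable unless $NP=NP^{\#P[1]}$. With independent customers and polynomially bounded integer distances, a tour can be evaluated by dynamic programming over the last customer served and the current time, so the decision variant is in NP.

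Like the reduction in [4], ours separate costs whose relative difference is exponentially small. They concern exact optimization and give no constant-factor inapproximability.
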